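# A sharp square-root law for the jitter margin of min-jumping rules in single-input sampled-data systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A min-jumping rule selects one of several state-feedback gains at each sampling instant. We ask how much sampling jitter this allows a linear time-invariant (LTI) plant to tolerate, compared with a single gain. Lyapunov–Metzler co-design conditions with a constant Metzler matrix are first shown never to certify an improvement. The actual improvement can nevertheless be unbounded. For an explicit family of single-input plants of order six, indexed by $h\to0$, the margin of the best single gain is of order $h$, while that of min-jumping rules is of order $\sqrt h$. This exponent is extremal. If a single-input plant is stabilizable by some causal controller under relative jitter $\varepsilon$, then one gain stabilizes it quadratically under relative jitter $c\varepsilon^2$. The constant $c>0$ depends only on the order and on a bound on the spectral radius times the nominal period. A two-input example shows that the single-input assumption is needed.

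## 1 Introduction

Briat [1] gives conditions for the co-design of sampled-data controllers and a min-jumping rule when the sampling instants are unpredictable. They extend the Lyapunov–Metzler inequalities of [2] and the single-gain conditions of [3]. The first motivating problem in [1] concerns one LTI plant and $N$ freely chosen gains. Under periodic sampling, one gain suffices for stabilization. Under aperiodic sampling (see the survey [4]), it is natural to ask what the additional gains achieve.

Several qualitative results are available. Nonlinear feedback can outperform linear feedback for general uncertain systems [5], and it can improve the decay rate under switching delays [6]. The conservatism of Lyapunov–Metzler inequalities for controlled switching is studied in [7]. Closest to our setting, Alves Lima, Della Rossa and Girard [8], [9] consider finitely many arbitrarily switching modes. They show that min-of-quadratics rules are as powerful as general controllers with memory. These works do not compare jitter margins. Their counterexamples also do not transfer directly, since all the matrices of a sampled plant come from a single matrix exponential.

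The objective of this paper is a quantitative comparison. For single-input plants of given order and bounded spectrum, we prove that the quadratic single-gain margin is at least a constant times the square of the best causal margin (Theorem 7). No bound on the conditioning or on the degree of controllability is assumed. We then show that the exponent two is attained, even when the single gain need not admit a quadratic Lyapunov function (Theorem 8). To our knowledge, both results are new. The extremal plants are close to pathological sampling [10]. The use of analytic interpolation is inspired by the gain-margin problem [11] and by Sarason's quotient-space approach [12].

**Notations.** For Hermitian matrices, $X\prec Y$ means that $Y-X$ is positive definite. A matrix is *cyclic* if its minimal and characteristic polynomials agree. Every matrix that commutes with a cyclic matrix is a polynomial in it. The derivative of $V$ at $\xi$ in the direction $w$ is $DV(\xi)[w]$.

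## 2 Problem formulation and motivations

Consider the plant $\dot x=Ax+Bu$, with $x\in\mathbb R^n$ and $u\in\mathbb R^m$, whose input is held between the sampling instants $t_k$. Time is scaled so that the nominal period is one:
$$T_k=t_{k+1}-t_k\in\Theta_\varepsilon:=[1-\varepsilon,1+\varepsilon],\qquad 0<\varepsilon<1 .$$
Let $\chi=\operatorname{col}(x,u)$ and let $v_k$ be the change of the input at $t_k$. Then
$$\chi_{k+1}=e^{\bar AT_k}(\chi_k+\bar Bv_k),\qquad \bar A=\begin{bmatrix}A&B\\0&0\end{bmatrix},\quad \bar B=\begin{bmatrix}0\\I\end{bmatrix}.\tag{1}$$
A *gain* is a law $v_k=K\chi_k$. As in [1], it may use both the state and the previous input. We write $M_K(\theta)=e^{\bar A\theta}(I+\bar BK)$. Given gains $K_i$ and matrices $P_i\succ0$, $i=1,\dots,N$, the *min-jumping rule* applies a gain $K_i$ whose index minimizes $\chi_k^TP_i\chi_k$. The co-design condition of [1] is
$$M_{K_i}(\theta)^T\Big(\sum_{j=1}^N\pi_{ji}P_j\Big)M_{K_i}(\theta)\prec P_i,\qquad i=1,\dots,N,\quad\theta\in\Theta_\varepsilon,\tag{2}$$
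where $\Pi=(\pi_{ji})$ is nonnegative with unit column sums.

We call (1) *stabilizable on $\Theta_\varepsilon$* if, for each $\chi_0$, there are functions $v_k(T_0,\dots,T_{k-1})$ such that $\chi_k\to0$ for every admissible sequence. This covers all deterministic causal controllers, including nonlinear ones with memory and time stamps. Define three *jitter margins*, each as a supremum of values of $\varepsilon$, with $\sup\emptyset=0$:

- $\varepsilon_{\rm LM}$: condition (2) is feasible for some $N$;
- $\varepsilon_1$: some single gain makes (1) asymptotically stable for all admissible sequences;
- $\varepsilon_\infty$: system (1) is stabilizable.

**Problem 1.** How much larger than $\varepsilon_1$ and $\varepsilon_{\rm LM}$ can the jitter tolerated by a min-jumping rule be?

## 3 Results for plants with any number of inputs

The first result shows that (2) gains nothing from additional controllers.

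**Proposition 2.** *Condition (2) is feasible for some $N$ if and only if it is feasible for $N=1$. In particular, $\varepsilon_{\rm LM}\le\varepsilon_1\le\varepsilon_\infty$.*

*Proof.* Assume (2) and set $Q_i=P_i^{-1}$. Convexity of matrix inversion gives $(\sum_j\pi_{ji}P_j)^{-1}\preceq\sum_j\pi_{ji}Q_j$. A Schur complement then yields
$$\begin{bmatrix}\sum_j\pi_{ji}Q_j&M_{K_i}(\theta)Q_i\\ \star&Q_i\end{bmatrix}\succ0 .$$
Take a probability vector $\nu$ with $\Pi\nu=\nu$, and define
$$Q=\sum_i\nu_iQ_i,\qquad K=\Big(\sum_i\nu_iK_iQ_i\Big)Q^{-1}.\tag{3}$$
Averaging with the weights $\nu_i$ gives
$$\begin{bmatrix}Q&e^{\bar A\theta}(Q+\bar BKQ)\\ \star&Q\end{bmatrix}\succ0,\qquad\theta\in\Theta_\varepsilon,\tag{4}$$
which is (2) with $N=1$. ♢

The next result identifies $\varepsilon_\infty$ as the margin of min-jumping rules. Its statement (b) is (2) with a $\theta$-dependent zero-one matrix $\Pi$; such a dependence is suggested in [1]. The result adapts the feedback-tree theorem of [8] to a continuum of modes, and the superposition idea comes from [8], [9].

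**Proposition 3.** *The following statements are equivalent:*

*(a) System (1) is stabilizable on $\Theta_\varepsilon$.*

*(b) There are finitely many $P_i\succ0$ and $K_i$ such that, for each $i$ and each $\theta\in\Theta_\varepsilon$, some $j$ satisfies $M_{K_i}(\theta)^TP_jM_{K_i}(\theta)\prec P_i$.*

*When (b) holds, the associated min-jumping rule is exponentially stabilizing. Moreover, there are $Q\succ0$ and $K$ such that*
$$\tfrac12\sum_{\theta=1\pm\varepsilon}M_K(\theta)QM_K(\theta)^T\prec Q.\tag{5}$$

*Proof.* **Proof that (b) implies (a).** By compactness of $\Theta_\varepsilon$, the function $\min_i\chi^TP_i\chi$ contracts by a uniform factor at each step.

**Proof that (a) implies (b).** We first choose gains causally so that the transition matrix $X_k$, with $X_0=I$, tends to zero. Run the strategies of (a) on a basis of the range of the current transition matrix. As long as the resulting states remain independent, one gain reproduces all their inputs. When they become dependent, the rank of $X_k$ has dropped, and we restart. There are finitely many restarts, so $X_k\to0$.

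In the positive semidefinite cone, define the relatively open sets $\mathcal W_0=\{Q\prec I\}$ and
$$\mathcal W_{k+1}=\mathcal W_k\cup\{Q:\ \exists K\ \forall\theta\in\Theta_\varepsilon,\ M_K(\theta)QM_K(\theta)^T\in\mathcal W_k\}.$$
Suppose that $Q$ lies outside their union. By compactness, for every $K$ some $\theta$ keeps its successor outside the union. Since $X_kX_k^T\to0$, it follows that $I$ lies in the union.

Let $Q\in\mathcal W_{k+1}\setminus\mathcal W_k$, with corresponding gain $K$. By openness and compactness, there are finitely many matrices of $\mathcal W_k$, all positive definite, such that each $M_K(\theta)QM_K(\theta)^T$ is strictly dominated by one of them. Apply this recursively from $I$, replacing every matrix of $\mathcal W_0$ by $I$. We obtain a finite family such that, for all $i$ and $\theta$,
$$M_{K_i}(\theta)Q_iM_{K_i}(\theta)^T\prec Q_{j(i,\theta)}.\tag{6}$$
This is equivalent to (b) with $P_i=Q_i^{-1}$.

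**Proof of (5).** Let $\nu$ be stationary for the Markov chain that moves from $i$ to $j(i,1\pm\varepsilon)$ with equal probabilities, and define $Q,K$ by (3). With $J_i=I+\bar BK_i$ and $J=I+\bar BK$, we have
$$\sum_i\nu_iJ_iQ_iJ_i^T-JQJ^T=\sum_i\nu_i(J_i-J)Q_i(J_i-J)^T\succeq0 .$$
Averaging (6) therefore gives (5). ♢

This proof does not use the block structure of $(\bar A,\bar B)$. It applies to any real or complex pair, with adjoints in place of transposes. Note also that stabilizability passes to the complexification of (1), by superposition, and then to each spectral component, by projection.

## 4 Results for single-input plants

### 4.1 Preliminaries

Let $m=1$ and assume that (1) is stabilizable on some $\Theta_\varepsilon$. Let $(\Lambda,b)$ be the spectral component of $(\bar A,\bar B)$ in the closed right half-plane. The period one is admissible, so $(e^\Lambda,b)$ is controllable.

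The first lemma turns an interpolating function into a gain.

**Lemma 4.** *Remove from the Riemann sphere a finite nonempty family of closed discs contained in the open unit disc, and let $\Omega$ be the component containing $\infty$. Suppose that $a$ is analytic near $\overline\Omega$ and that*
$$a(e^\Lambda)=\Lambda,\qquad |z|e^{\varepsilon|a(z)|}<1\ \text{ on }\partial\Omega .$$
*Then (2) is feasible on $\Theta_\varepsilon$ with $N=1$.*

*Proof.* Consider the harmonic measure of $\Omega$ at $\infty$. Let $\mathcal H$ be the closure, in its $L^2$ space, of the functions analytic near $\overline\Omega$. By Harnack's inequality and Cauchy's formula, values and derivatives at points of $\Omega$ are continuous functionals on $\mathcal H$. Since $f(\infty)$ is the mean of $f$, the map $f\mapsto f-f(\infty)$ is an orthogonal projection.

The map $\Psi f=f(e^\Lambda)b$ is continuous, and it is onto by controllability. Let $f_y$ be the preimage of $y$ of least norm. It depends linearly on $y$, and $\|y\|:=\|f_y\|$ is a Hermitian norm. Set $Ky=-f_y(\infty)$. Then
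$$e^{\Lambda(1+\delta)}(y+bKy)=\Psi\big[ze^{\delta a(z)}(f_y-f_y(\infty))\big].$$
The bracket belongs to $\mathcal H$, since its last factor vanishes at $\infty$. Hence the closed loop is a uniform strict contraction for $|\delta|\le\varepsilon$.

This gives a complex solution $(Q,KQ)$ of (4) for the real pair $(\Lambda,b)$, and its real part is a real solution. Adding the Hurwitz component of $\bar A$ gives a block-triangular closed loop. Both diagonal blocks are uniform contractions in quadratic norms, so a suitably weighted sum of the two forms satisfies (2). ♢

The second lemma is an obstruction caused by two aliased modes.

**Lemma 5.** *Let $\lambda\ne\lambda'$ be eigenvalues of $\Lambda$ with $\operatorname{Re}\lambda'\ge\operatorname{Re}\lambda$. If $1$ is in the convex hull of $\{e^{(\lambda'-\lambda)\theta}:\theta\in\Theta_\varepsilon\}$, then (1) is not stabilizable on $\Theta_\varepsilon$.*

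*Proof.* Normalize the corresponding modal coordinates $y,y'$ so that both jump by $v$. Over one interval,
$$e^{-\lambda\theta}(y-y')^+=(y-y')+\big(1-e^{(\lambda'-\lambda)\theta}\big)(y'+v).$$
Whatever $v$ is, $y-y'$ is a convex combination of these values. Since $\operatorname{Re}\lambda\ge0$, some $\theta$ gives $|(y-y')^+|\ge|y-y'|$. ♢

The third lemma recovers a polynomial from two traces. It exploits the fact that single-input feedback has rank one.

**Lemma 6.** *Consider sequences of complex $q\times q$ matrices $Y,W,G$ with $\operatorname{rank}(W-Y)\le1$ and $GY=YG$. Assume that the spectra of $Y$ and $G$ tend to zero, that $W$ has no eigenvalue in $|t|\le1/2$, and that*
$$\rho(t)=\operatorname{tr}(tI-W)^{-1},\qquad\tau(t)=\operatorname{tr}\big[G(tI-W)^{-1}\big]$$
*are uniformly bounded on that disc. Then, eventually, $Y$ is cyclic and $G=g(Y)$, where $\deg g<q$ and the coefficients of $g$ stay bounded.*

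*Proof.* An eigenvalue of geometric multiplicity at least two survives a rank-one perturbation. The spectra of $Y$ and $W$ are eventually disjoint, so $Y$ is cyclic and $g$ exists.

Write $W=Y+\beta\gamma$, with a column $\beta$ and a row $\gamma$. Let $p(t)=\prod_l(t-t_l)$ be the characteristic polynomial of $Y$, and set
$$R=(tI-Y)^{-1},\qquad D=(g(t)I-G)R,\qquad\phi=1-\gamma R\beta=\frac{\det(tI-W)}{p(t)}.$$
Since $(tI-W)^{-1}=R+R\beta\gamma R/\phi$, we have
$$g\rho-\tau=\operatorname{tr}D+\gamma RD\beta/\phi .$$
By Taylor's formula, $RD-g'(t)R$ is polynomial in $t$. The last term therefore equals $-g'$ plus a polynomial divided by $\phi$. It follows that
$$\sum_{l=1}^q\frac{g(t)-g(t_l)}{t-t_l}-g'(t)-g(t)\rho(t)+\tau(t)\tag{7}$$
is an analytic multiple of $p$ on the disc.

Suppose that the coefficient norm $\|g\|$ tends to infinity along a subsequence. Extracting again, we may assume that $g/\|g\|\to g_*\ne0$ and that $\rho\to\rho_*$ locally uniformly. The numbers $g(t_l)$ are the eigenvalues of $G$, so $g_*(0)=0$. By (7), the function $qg_*/t-g_*'-g_*\rho_*$ is divisible by $t^q$. But if $ct^k$ is the lowest term of $g_*$, then $1\le k<q$, and the lowest term of this function is $(q-k)ct^{k-1}$. This is a contradiction. ♢

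### 4.2 Main result

**Theorem 7 (Square-root law).** *For all $n\ge1$ and $L>0$, there is $c(n,L)>0$ such that every single-input plant of order $n$ with spectral radius at most $L$ satisfies*
$$c(n,L)\,\varepsilon_\infty^2\le\varepsilon_{\rm LM}\le\varepsilon_1\le\varepsilon_\infty .$$

*Proof.* Only the first inequality remains to be proved. If it fails, there is a sequence of such plants with $\varepsilon_{\rm LM}/\varepsilon_\infty^2\to0$. Choose $0<E<\varepsilon_\infty$ along this sequence so that $E\to0$ and $\varepsilon_{\rm LM}/E^2\to0$. We show that $\varepsilon_{\rm LM}/E^2$ is bounded away from zero along a subsequence. Subsequences are extracted freely, and the sequence index is omitted.

**Step 1. Clusters.** Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Lambda$ with multiplicity, where $d$ may be assumed constant. Set
$$z_j=e^{\lambda_j},\qquad\sigma_j=\tfrac12e^{-L}\big(E^2+|z_j|-1\big)\in(0,\tfrac12].$$
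Assume that all the ratios $|z_j-z_l|/\sigma_j$ and $\sigma_j/E^2$ converge, possibly to infinity. Since $|\sigma_j-\sigma_l|\le|z_j-z_l|$, the relation $|z_j-z_l|=o(\sigma_j)$ is an equivalence. Call its classes *clusters*. For each cluster $S$, fix a member, with data $\lambda_S,z_S,\sigma_S$, and let $(\Lambda_S,b_S)$ be the spectral component of $S$. We claim that
$$\Lambda_S=f_S(X_S),\qquad X_S:=(e^{\Lambda_S}-z_SI)/\sigma_S,\tag{8}$$
for a polynomial $f_S$ of degree less than $|S|$ whose coefficients are $O(\sigma_S/E^2)$.

**Step 2. Proof of (8) when $\sigma_S=O(E^2)$.** Two eigenvalues in $S$, suitably ordered, differ by $r+i\omega$, where $0\le r=o(E^2)$ and $\omega=2\pi k+o(E^2)$ for a bounded integer $k$.

Suppose that $k\ne0$, and let $\theta_0=2\pi k/\omega=1+o(E^2)$. The value of $e^{(r+i\omega)\theta}$ at $\theta_0$ is real and at least one. Its values at $\theta_0\pm E/2$ lie on opposite sides of the real axis, and their real parts are at most $e^{2r}\cos(\omega E/2)<1$. So $1$ is in the convex hull of these three values. By Lemma 5, this contradicts stabilizability on $\Theta_E$.

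Hence $k=0$, and $\Lambda_S=\lambda_SI+\log(I+\sigma_SX_S/z_S)$. The function $\lambda_S+\log(1+\sigma_St/z_S)$ is uniformly bounded on $|t|\le1$, and the spectrum of $X_S$ tends to zero. Its Hermite interpolant on that spectrum therefore has bounded coefficients. Since $\sigma_S/E^2\ge e^{-L}/2$, this proves (8).

**Step 3. Proof of (8) when $\sigma:=\sigma_S$ satisfies $\sigma/E^2\to\infty$.** Here $|z_S|\ge1+\sigma$ eventually. Set
$$Z=e^{\Lambda_S}\cosh(E\Lambda_S),\qquad H=\tanh(E\Lambda_S),$$
so that $e^{\Lambda_S(1\pm E)}=(I\pm H)Z$. Apply (5) to $(\Lambda_S,b_S)$, in coordinates where $Q=I$. With $M=Z(I+b_SK)$, it reads
$$MM^*+(HM)(HM)^*\prec I .$$
Thus $\|M\|<1$ and $\sum_{k\ge0}M^k(HM)(HM)^*M^{*k}\preceq I$. For $|z|>1$, the Neumann series and the Cauchy–Schwarz inequality give
$$\|(zI-M)^{-1}\|\le(|z|-1)^{-1},\qquad\|(zI-M)^{-1}HM\|\le(|z|^2-1)^{-1/2}.\tag{9}$$
Define
$$Y=(Z-z_SI)/\sigma,\qquad W=(M-z_SI)/\sigma,\qquad G=H/\sqrt\sigma .$$
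The spectra of $Y$ and $G$ tend to zero, because $E^2=o(\sigma)$. For $z=z_S+\sigma t$ with $|t|\le1/2$, we have $|z|\ge1+\sigma/2$ and
$$\rho(t)=\sigma\operatorname{tr}(zI-M)^{-1},\qquad\tau(t)=\frac{\sqrt\sigma}{z}\Big(\operatorname{tr}H+\operatorname{tr}\big[(zI-M)^{-1}HM\big]\Big).$$
Both are bounded, by (9). Lemma 6 gives $G=g(Y)$ with bounded coefficients.

Now use coordinates in which $Y$ is a companion matrix. Then $Y$ tends to a nilpotent Jordan block $Y_*$, and $G$ tends to a polynomial in $Y_*$ without constant term. We have
$$X_S=Y+(z_SI+\sigma Y)\frac{(I-\sigma G^2)^{1/2}-I}{\sigma},\qquad\frac{E\Lambda_S}{\sqrt\sigma}=\frac{\operatorname{artanh}(\sqrt\sigma\,G)}{\sqrt\sigma}.$$
The corresponding power series converge uniformly, since $G$ is bounded and its spectrum tends to zero. So $E\Lambda_S/\sqrt\sigma$ is bounded. Also, $X_S$ tends to $Y_*$ plus a combination of higher powers of $Y_*$, and this limit is cyclic.

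Consequently, $I,X_S,\dots,X_S^{|S|-1}$ have independent limits and eventually span the commutant of $X_S$. This proves (8) with coefficients $O(\sqrt\sigma/E)$, hence $O(\sigma/E^2)$.

**Step 4. A global interpolant.** For each cluster, set
$$w_S=(1-\sigma_S)\frac{z_S}{|z_S|},\qquad\psi_S(z)=\frac{\sigma_S}{z-w_S}.$$
Then $|\psi_S(z_j)|\le1$ for all $j$, and $|z_S-w_S|=O(\sigma_S)$. Moreover,
$$|\psi_S(z_j)-\psi_S(z_S)|=|\psi_S(z_S)|\,\frac{|z_j-z_S|}{|z_j-w_S|}.$$
So the values $\psi_S(z_j)$ with $j\in S$ have a common nonzero limit, and those with $j\notin S$ stay away from that limit.

Consider the function of $\zeta$ that equals $f_S(1/\zeta-1/\psi_S(z_S))$ near this limit and zero near the other limit values. It is analytic and $O(\sigma_S/E^2)$ on a fixed open set. By Hermite's integral formula, its interpolating polynomial $F_S$ at the $d$ points $\psi_S(z_j)$ has coefficients $O(\sigma_S/E^2)$. By (8), the rational function
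$$a=\sum_SF_S\circ\psi_S$$
satisfies $a(e^\Lambda)=\Lambda$.

Let $\Omega$ be the domain of Lemma 4 for the discs $|z-w_S|\le\sigma_S/2$. On $\overline\Omega$, every $|\psi_S|$ is at most $2$. Take $z\in\partial\Omega$ on the circle of the cluster $S$, so that $|z|\le1-\sigma_S/2$ and $|z-z_S|=O(\sigma_S)$. The term of $a(z)$ indexed by $S$ is $O(\sigma_S/E^2)$. For $S'\ne S$, we have $F_{S'}(\psi_{S'}(z_S))=0$ and
$$|\psi_{S'}(z)-\psi_{S'}(z_S)|\le2|z-z_S|/\sigma_{S'}=O(\sigma_S/\sigma_{S'}).$$
The term indexed by $S'$ is thus $O(\sigma_S/E^2)$ as well.

Hence $|a(z)|\le C\sigma_S/E^2$, where $C\ge1$ is independent of the sequence index. Lemma 4 applies with $\varepsilon=E^2/(2C)$, which contradicts $\varepsilon_{\rm LM}/E^2\to0$. ♢

## 5 Examples

### 5.1 Example 1. Three oscillators attain the square-root law

Let $\kappa=2000$, and let $\mu$ be the square root of $-\kappa^2+2i\kappa$ with positive real part. Since $\operatorname{Re}\mu\operatorname{Im}\mu=\kappa$ and $\operatorname{Im}\mu>\kappa$, we have $0<\operatorname{Re}\mu<1$. For $h>0$, consider the real single-input plant of order six
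$$\dot x_j=\lambda_j(x_j+u),\qquad x_j\in\mathbb C,\quad u\in\mathbb R,\quad j=1,2,3,\tag{10}$$
$$\lambda_1=\frac{i\pi}2+h(1+\mu),\qquad\lambda_2=\frac{i\pi}2+h(1-\mu),\qquad\lambda_3=\frac{5i\pi}2+h .$$
The third oscillator is nearly aliased with the other two, and its growth rate lies between theirs.

**Theorem 8.** *There are $c,C,h_0>0$ such that, for $0<h<h_0$, the plant (10) satisfies*
$$ch\le\varepsilon_{\rm LM}\le\varepsilon_1\le Ch,\qquad c\sqrt h\le\varepsilon_\infty\le C\sqrt h .$$
*In fact, no single gain stabilizes all the constant periods in $\Theta_{Ch}$, whereas a min-jumping rule with finitely many gains stabilizes all the sampling sequences in $\Theta_{c\sqrt h}$.*

*Proof.* By Proposition 3 and Theorem 7, it suffices to prove the statement on constant periods and the lower bound on $\varepsilon_\infty$.

**Step 1. Failure of single gains.** Suppose that, along a sequence $h\to0$, some gains stabilize all the constant periods in $\Theta_\varepsilon$, with $\varepsilon/h\to\infty$. Use the modal coordinates $y_0=u$, $y_j=x_j+u$ and $y_{-j}=\bar y_j$, with eigenvalues $\lambda_0=0$, $\lambda_j$ and $\lambda_{-j}=\bar\lambda_j$. All seven coordinates jump by $v=\sum_jk_jy_j$, where $k_0$ is real and $k_{-j}=\bar k_j$. With $\zeta_j=e^{\lambda_j\theta}$, the closed-loop characteristic polynomial is
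$$\prod_{j=-3}^3(z-\zeta_j)\,\Big(1-\sum_{j=-3}^3\frac{k_j\zeta_j}{z-\zeta_j}\Big).\tag{11}$$
Let $\eta$ be the norm of the vector $\big(1-k_0/(i-1),\,k_1/h,\,k_2/h,\,k_3/h\big)$. Along a subsequence, this vector divided by $\eta$ tends to some $(c_0,c_1,c_2,c_3)\ne0$. Since $k_0$ is real, $1+|k_0|=O(\eta)$.

Fix $r\in\mathbb R$, and put $\theta=1+hr/(2\pi)$ and $z=e^{i\pi\theta/2+hs}$. The points $\zeta_1,\zeta_2,\zeta_3$ correspond to values $s'_j$ of $s$ that tend to
$$s_1=1+\mu,\qquad s_2=1-\mu,\qquad s_3=1+ir .$$
On bounded sets of $s$, the terms of (11) with $j<0$ are $O(h\eta)$, and $k_0/(z-1)=k_0/(i-1)+O(h\eta)$. So the last factor of (11), multiplied by $\eta^{-1}\prod_{j=1}^3(s-s'_j)$, converges locally uniformly to
$$\prod_{j=1}^3(s-s_j)\Big(c_0-\sum_{j=1}^3\frac{c_j}{s-s_j}\Big)=(s-1-ir)\,q(s)-c_3(s-s_1)(s-s_2),\tag{12}$$
where the polynomial $q$ does not depend on $r$.

The $s_j$ are distinct, so (12) is not identically zero. By stability and Hurwitz's theorem, it has no zero in $\operatorname{Re}s>0$. In particular, $q(s_1)q(s_2)\ne0$. Since $r$ is arbitrary, the function
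$$s-1-c_3\frac{(s-s_1)(s-s_2)}{q(s)}$$
omits the imaginary axis on the connected set $\{\operatorname{Re}s>0,\ q(s)\ne0\}$. But it equals $\mu$ at $s_1$ and $-\mu$ at $s_2$, a contradiction.

**Step 2. A feedback insensitive to first-order jitter.** Let $S=\operatorname{diag}(1+\mu,1-\mu)$, $b_0=(\mu,-\mu)^T$ and $b_1=(1,1)^T$. We construct a positive definite $V:\mathbb C^2\to\mathbb R$ and a map $k:\mathbb C^2\to\mathbb C$, both smooth away from zero. They will satisfy $V(\zeta\xi)=|\zeta|^2V(\xi)$ and $k(\zeta\xi)=\zeta k(\xi)$ for $\zeta\in\mathbb C$, together with
$$DV(\xi)[ib_1k(\xi)]=0,\qquad DV(\xi)[S\xi+b_0k(\xi)]\le-\gamma|\xi|^2\tag{13}$$
for some $\gamma>0$.

For $g\in\mathbb C^2$, set $\alpha=g^Tb_1$, $\beta=g^Tb_0$ and $p_{1,2}=\alpha\pm\beta/(i\kappa)$. The flow $\dot g=Sg$ gives $\dot\alpha=\alpha+\beta$ and $\dot\beta=\beta+\mu^2\alpha$, that is,
$$\dot p_1=(2+i\kappa)p_1+p_2,\qquad\dot p_2=-p_1-i\kappa p_2 .$$
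Also, $\operatorname{Re}(\beta\bar\alpha)=0$ exactly when $(p_1,p_2)$ is a complex multiple of a real vector. Define $H(g)\ge0$ by
$$H^2=21|p_1+3p_2|^4+|p_1-9p_2|^4+|p_1+(3-3i)p_2|^4+|p_1-(3-3i)p_2|^4 .$$
For $\ell=p_1+wp_2$, at a real point $(p_1,p_2)=(x,y)$,
$$\operatorname{Re}(\bar\ell\dot\ell)=(2-\operatorname{Re}w)x^2+\big(1+2\operatorname{Re}w-|w|^2+2\kappa\operatorname{Im}w\big)xy+(\operatorname{Re}w)y^2 .$$
Multiplying by $|\ell|^2$ and summing with the above weights gives
$$\frac14\frac{d}{dt}H^2=-6x^4-534x^3y+(2412-72\kappa)x^2y^2-8352xy^3-162y^4 .$$
Completing two squares shows that this form is negative definite, because $72\kappa>2412+534^2/24+8352^2/648$. Hence
$$DH(g)[Sg]<0\quad\text{whenever } g\ne0\text{ and }\operatorname{Re}(\beta\bar\alpha)=0.\tag{14}$$

The function $H$ is the Euclidean norm of four nonnegative quadratic forms $H_l$, so its Hessian dominates $\sum_l(H_l/H)\nabla^2H_l$. This sum is positive definite for $g\ne0$, since at least three of the four pairwise independent linear forms are then nonzero. Therefore the Legendre transform
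$$V(\xi)=\max_g\{\operatorname{Re}(g^T\xi)-H(g)\}$$
and its maximizer $g=g(\xi)$ are smooth away from zero. They satisfy $g(\zeta\xi)=\bar\zeta g(\xi)$, $DV(\xi)[w]=\operatorname{Re}(g^Tw)$ and $DV(\xi)[S\xi]=DH(g)[Sg]$.

Set $k(\xi)=-R\,\bar\alpha\operatorname{Re}(\beta\bar\alpha)/|\xi|^2$, with $R>0$ and $k(0)=0$. The first part of (13) holds because $\alpha k$ is real. Furthermore,
$$DV(\xi)[S\xi+b_0k]=DH(g)[Sg]-R\big(\operatorname{Re}\beta\bar\alpha\big)^2/|\xi|^2 .$$
By (14) and compactness of the unit sphere, the second part holds for large $R$. By homogeneity, $k$ and $DV$ are globally Lipschitz.

**Step 3. The sampled-data controller.** Define
$$\xi=(x_1-x_3,\ x_2-x_3)^T,\qquad w=x_3-k(\xi),$$
and apply $u=-\frac12(\operatorname{Re}w+\operatorname{Im}w)$ at each sampling instant. Put $\theta=1+\delta$ and $\Delta=h+|\delta|$. From $x_j^+=e^{\lambda_j\theta}(x_j+u)-u$, we obtain
$$e^{-i\pi\theta/2}\xi^+=\xi+hS\xi+(hb_0-2\pi i\delta b_1)\big(k(\xi)+w+u\big)+O\big(\Delta^2(|\xi|+|w|)\big),$$
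$$w^+=\mathcal Nw+O\big(\Delta(|\xi|+|w|)\big).$$
Here $\mathcal Nw=iw+(i-1)u=\frac{1+i}2(\operatorname{Re}w-\operatorname{Im}w)$, so $\mathcal N^2=0$. The form $U(w)=|w|^2+|\mathcal Nw|^2$ thus satisfies $U(\mathcal Nw)=U(w)-|w|^2$.

Using (13), the phase invariance of $V$ and Young's inequality, we get, for small $\Delta$,
$$V(\xi^+)-V(\xi)\le(-\gamma h+C_1\Delta^2)|\xi|^2+\tfrac14|w|^2,$$
$$U(w^+)-U(w)\le C_1\Delta^2|\xi|^2-\tfrac12|w|^2,$$
where $C_1$ is independent of $h$ and $\delta$. So $V+U$ decreases geometrically whenever $4C_1\Delta^2\le\gamma h$. This holds for all $|\delta|\le c\sqrt h$ if $c$ and $h$ are small. ♢

### 5.2 Example 2. The law fails with two inputs

Let $R$ now denote the planar rotation by $\pi/2$, and let $\omega_1=3$ and $\omega_2=2\pi-3$. Consider
$$\dot x=A(x-Gu),\qquad A=\operatorname{diag}(\omega_1R,\omega_2R),\qquad G=\operatorname{col}(I_2,D),\qquad D=\operatorname{diag}(1,-1-h).$$

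**Proposition 9.** *This plant satisfies $\varepsilon_1\ge0.9$ for all $h>0$, whereas $\varepsilon_{\rm LM}=O(h)$ as $h\to0$.*

*Proof.* Let $\mathcal P$ be the orthogonal projector onto the range of $G$. Choose $u$ so that $Gu=v:=\mathcal Px/2$, and put $y=x-v$. The form $V=|x|^2-\frac12|\mathcal Px|^2$ equals $|y|^2+|v|^2$. Since $x^+=e^{A\theta}y+v$ and $e^{A\theta}$ is orthogonal,
$$V^+=V-\tfrac12|\mathcal Pe^{A\theta}y-v|^2 .$$
Suppose that $V$ is constant over four intervals in $\Theta_{0.9}$. Then $v$ is constant, $y=(y^{(1)},y^{(2)})$ follows the free flow, and $y^{(1)}+Dy^{(2)}$ takes the same value at five sampling instants.

If both components are nonzero, the five values of $y^{(1)}$ lie on a circle and on a noncircular ellipse. These curves share at most four points, so $y$ repeats a value. This is impossible because $\omega_1/\omega_2$ is irrational. If exactly one component is nonzero, it returns to itself after one interval, which is impossible because $0<\omega_j\theta<2\pi$. Hence $y=0$, and so $x=0$. By compactness, $V$ contracts uniformly over four intervals, and $\varepsilon_1\ge0.9$.

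Next, let $c_j=\cot(\omega_j\theta/2)$ and $F=\operatorname{diag}(c_1R,c_2R)$. For every input,
$$(I+F)x^++(I-F)x=2Gu .$$
Suppose that $M_K(\theta)QM_K(\theta)^T\prec Q$, and let $Q_x$ be the $x$-block of $Q$. For $w\ne0$ with $w^TG=0$, test this inequality on the row vector $[\,w^T(I+F)\ \ 0\,]$. This gives $(Fw)^TQ_xw<0$.

Two such vectors are $w_1=(-1,0,1,0)^T$ and $w_2=(0,1+h,0,1)^T$. We have $Fw_1=c_2w_2$ when $c_1/c_2=-(1+h)$, and $Fw_2=-c_2w_1$ when $c_1/c_2=-1/(1+h)$. At $\theta=1$, the ratio $c_1/c_2$ equals $-1$ and has logarithmic derivative $-2\pi/\sin3\ne0$. Both values are therefore attained at periods $1+O(h)$, where $c_2$ keeps a constant sign. These two periods impose opposite signs on $w_1^TQ_xw_2$. Proposition 2 then gives $\varepsilon_{\rm LM}=O(h)$. ♢

## 6 Conclusion

For LTI plants, min-jumping rules reach the best causal jitter margin, while the co-design conditions with a constant Metzler matrix certify only the quadratic margin of one gain. For single-input plants of given order and bounded spectrum, the first margin is at most a constant times the square root of the second. Plants of order six attain this exponent, even against all single gains.

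The constant $c(n,L)$ is obtained by compactness and is not explicit. We do not bound the number of gains needed in Example 1. That example also leaves open what time-varying or dynamic linear controllers can achieve.
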